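# Distance Labels for Learning Augmented Matching: A Short Proof of the Logarithmic Guarantee under Random Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions can make online optimization easier, and one would like the resulting guarantees to be easy to check. We consider min-cost perfect matching in a metric space, where the jobs and all but $k$ of the workers are known in advance and the workers arrive in uniformly random order. Bjorck et al. (2021) showed that an augmenting path algorithm for this problem is $\mathcal{O}(1+\log k)$-competitive. We give a shorter, self-contained proof for the same algorithm, with the bound $1+2H_k$, where $H_k$ is the $k$-th harmonic number. The proof labels each node with a shortest-path distance to the free jobs and adds up the labels. It needs neither an inductive cost invariant nor a decomposition into disjoint augmenting paths. A small example shows that $1+2H_k$ is the exact worst-case ratio of this algorithm.

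## Introduction

Many assignment problems are only partly online. A dispatcher can forecast most of the taxis that will soon be free, and a conservation program knows its staff but not its volunteers. Learning augmented algorithms (Lykouris and Vassilvitskii 2018) aim to turn such knowledge into better guarantees. For metric matching with $n$ workers arriving in random order, Raghvendra (2016) obtained a competitive ratio of $\mathcal{O}(\log n)$ without predictions. The main theorem of Bjorck et al. (2021) lowers this to $\mathcal{O}(1+\log k)$ when only $k$ workers are unknown beforehand.

Their proof, which adapts Raghvendra's, has two parts. The first is an induction that tracks the weights of three matchings across two kinds of arrivals. The second overlays the algorithm's auxiliary matching with an optimal one, extracts a family of vertex-disjoint augmenting paths, and compares the algorithm's choice with a member of that family.

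In this work we replace the second part by a one-line sum of distance labels, and condense the first into a count of the weight that enters and leaves one matching. The contributions are:

- A short proof that the algorithm of Bjorck et al. has expected cost at most $1+2H_k$ times the optimum, in every metric space, under uniformly random arrivals.
- An instance with $k+1$ workers showing that this constant cannot be lowered for their algorithm, so the shorter proof loses nothing.

The proofs use no outside results. The origins of the ideas are discussed under Related Work.

## Background

**Min-Cost Matching.** Let $R$ be a set of $n$ workers and $S$ a set of $n$ jobs, located in a space with metric $d$. Several nodes may share a location. Every pair $(r,s)\in R\times S$ is an edge of weight $d(r,s)$, and $w(F)$ is the total weight of an edge set $F$. We fix a minimum-weight perfect matching $M_{\mathrm{opt}}$ and write $\mathrm{OPT}=w(M_{\mathrm{opt}})$.

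A node is *free* in a matching $N$ if no edge of $N$ meets it. An *augmenting path* $P$ is a simple path from a free worker to a free job whose edges lie alternately outside and inside $N$. The symmetric difference $N\oplus P$ is again a matching. It covers the nodes of $N$ and the two ends of $P$.

**Online Matching.** An online algorithm gives each worker an unused job on arrival and cannot revise the choice. It has competitive ratio at most $c$ if its output $M$ satisfies $\mathbb{E}[w(M)]\le c\cdot\mathrm{OPT}$ on every instance. We write $H_k=\sum_{j=1}^k 1/j$, with $H_0=0$.

**Learning Augmented Metric Matching.** The model is that of Bjorck et al. (2021).

**Definition 1** *An instance consists of jobs $S$ and workers $R$ in a metric space, with $|R|=|S|=n$, and a set $R_p\subseteq R$ of $n-k$ predicted workers. The algorithm starts out knowing $S$ and $R_p$. All $n$ workers then arrive in uniformly random order and must be matched online.*

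## A Short Proof for Learning Augmented Matching

We first recall the algorithm, then prove its guarantee, and finally check that the guarantee survives local search.

### Algorithm

Besides its output $M$, the algorithm keeps an auxiliary matching $M_*$ that it is free to revise. Ties may be broken by any rule that does not look at future arrivals.

> **Algorithm 1** (Bjorck et al. 2021)
>
> 1. Let $M_f$ be a minimum-weight matching of all of $R_p$ into $S$. Set $M_*\leftarrow M_f$ and $M\leftarrow\emptyset$.
> 2. When a predicted worker arrives, add its edge in $M_f$ to $M$.
> 3. When an unpredicted worker $r$ arrives, choose an augmenting path $P$ for $M_*$ that starts at $r$ and minimizes $w(P\setminus M_*)$. Let $s$ be its last node. Set $M_*\leftarrow M_*\oplus P$ and add $(r,s)$ to $M$.

Let $r_i$ be the $i$-th unpredicted worker to arrive, $P_i$ its path, and $s_i$ the last node of $P_i$. Augmenting along $P_i$ adds exactly $r_i$ and $s_i$ to the nodes covered by $M_*$. So the free workers of $M_*$ are always the unpredicted workers still to come, and the jobs $s_i$ are distinct and unused by $M_f$. The output is therefore the perfect matching

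$$M=M_f\cup\{(r_1,s_1),\dots,(r_k,s_k)\}.\tag{1}$$

### Formal Analysis

**Theorem 1** *On every instance of Definition 1, Algorithm 1 satisfies*

$$\mathbb{E}[w(M)]\le(1+2H_k)\,\mathrm{OPT}.$$

*In particular, for $k\ge1$ its competitive ratio is at most $3+2\ln k=\mathcal{O}(1+\log k)$.*

Let $c_i$ be the minimum attained in step 3 when $r_i$ arrives. Then

$$\phi=w(M_f)+c_1+\dots+c_k$$

is the total weight that ever enters $M_*$, counting an edge each time it enters. This quantity controls the cost of the output.

**Proposition 1** *For every arrival order, $w(M)\le 2\phi-\mathrm{OPT}$.*

*Proof.* Since $M_*$ ends as a perfect matching, at least $\mathrm{OPT}$ of the weight that enters it remains, so at most $\phi-\mathrm{OPT}$ leaves. Each edge of $P_i$ either enters or leaves $M_*$ when $r_i$ arrives. By eq. (1) and the triangle inequality,

$$w(M)\le w(M_f)+\sum_{i=1}^k w(P_i)\le\phi+(\phi-\mathrm{OPT}).\qquad\blacksquare$$

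To bound the $c_i$ we use a fact about an arbitrary matching, which involves neither the algorithm nor the arrival order.

**Proposition 2** *Let $N$ be a matching that is not perfect. For a free worker $r$, let $y(r)$ be the minimum of $w(P\setminus N)$ over augmenting paths $P$ starting at $r$. Then $\sum_{r\text{ free}}y(r)\le\mathrm{OPT}$.*

*Proof.* Draw an arc $r\to s$ of length $d(r,s)$ from every worker to every job, and an arc $s\to r$ of length $0$ for every $(r,s)\in N$. The augmenting paths $P$ are exactly the simple directed paths from a free worker to a free job, and $P$ has length $w(P\setminus N)$. So $y(r)$ is the distance from $r$ to the set of free jobs. Label every node $v$ with its distance $y(v)$ to that set, which is finite.

Along an arc, the label drops by at most the length of the arc. Thus $y(r)-y(s)\le d(r,s)$ for all $r$ and $s$, and a matched job has a label no larger than its worker's. Free jobs have label $0$. Hence

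$$\sum_{r\text{ free}}y(r)\;\le\;\sum_{r\in R}y(r)-\sum_{s\in S}y(s)\;=\sum_{(r,s)\in M_{\mathrm{opt}}}\big(y(r)-y(s)\big)\;\le\;\mathrm{OPT}.\qquad\blacksquare$$

*Proof of Theorem 1.* Condition on everything that happens before $r_i$ arrives. This fixes $M_*$, and $r_i$ is uniform among its $k-i+1$ free workers. Proposition 2 with $N=M_*$ has $c_i=y(r_i)$, and so gives $\mathbb{E}[c_i]\le\mathrm{OPT}/(k-i+1)$. Also $w(M_f)\le\mathrm{OPT}$, because $M_{\mathrm{opt}}$ contains a matching of $R_p$ into $S$. Therefore $\mathbb{E}[\phi]\le(1+H_k)\,\mathrm{OPT}$, and Proposition 1 completes the proof. $\blacksquare$

When nothing is predicted, $k=n$ and $w(M_f)=0$, so the same lines give the ratio $2H_n-1$.

### Extension to Local Search

Bjorck et al. also propose a local search step and observe that it can only help. We include the reason for completeness.

The variant keeps a plan $Q$ for the predicted workers still to come, starting from $Q=M_f$. The paths $P_i$ and the matching $M_*$ are computed as before. When $r_i$ arrives, the edge $(r_i,s_i)$ is added to $Q$, and $Q$ is then replaced by a minimum-weight perfect matching on its own nodes. Every arriving worker is served by moving its edge from $Q$ to $M$.

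The weight of $M\cup Q$ starts at $w(M_f)$, grows by at most $d(r_i,s_i)$ when $r_i$ arrives, and is otherwise unchanged. The output thus costs no more than the matching in eq. (1), and the bound of Theorem 1 holds for the variant too.

## A Tight Example

We now show that the constant in Theorem 1 is exact for Algorithm 1, without local search. The instance is a star, the usual source of lower bounds for online metric matching (Kalyanasundaram and Pruhs 1993; Khuller, Mitchell, and Vazirani 1994).

**Proposition 3** *For every $k\ge1$ and $0<\varepsilon<1$ there is an instance with $n=k+1$ on which $\mathrm{OPT}=1+\varepsilon$ and Algorithm 1 has expected cost $1+2H_k+\varepsilon$.*

*Proof.* Take a star with center $z$ and leaves $v_0,\dots,v_k$. The edge to $v_0$ has length $1+\varepsilon$ and the other edges have length $1$. Place a job at every leaf, a predicted worker at $z$, and an unpredicted worker at each of $v_1,\dots,v_k$. Filling the job at $v_0$ costs at least $1+\varepsilon$. Giving it to the central worker lets everyone else stay in place, so $\mathrm{OPT}=1+\varepsilon$.

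We claim that before each unpredicted arrival, $M_*$ matches all earlier unpredicted workers to their own leaves, and the central worker to the leaf of a worker still to come. This holds at the start, where $w(M_f)=1$. There are two cases for the next unpredicted worker $r$, located at a leaf $v$.

- If the job at $v$ is free in $M_*$, then $r$ takes it at cost $0$, since every other path starts with an edge of weight at least $2$.
- Otherwise $M_*$ matches that job to the central worker. A path $P=(r,v,z,s)$ to a free job $s$ has $w(P\setminus M_*)=d(z,s)<2$. Every other augmenting path from $r$ adds an edge between two different leaves, of weight at least $2$. So the central worker moves in $M_*$ to a nearest free job $s$. This is at the leaf of a worker still to come if there is one, and at $v_0$ otherwise. The output pays $d(r,s)$, which is $2$ or $2+\varepsilon$ respectively.

The claim persists in both cases. With $m$ unpredicted workers still to come, the second case has probability $1/m$. The expected cost is therefore $1+\sum_{m=1}^k 2/m+\varepsilon$. $\blacksquare$

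Letting $\varepsilon\to0$, the supremum of the ratio over instances with $k$ unpredicted workers is exactly $1+2H_k$. This is a statement about Algorithm 1, not a lower bound for all online algorithms.

## Related Work

Online metric matching was introduced by Kalyanasundaram and Pruhs (1993) and Khuller, Mitchell, and Vazirani (1994), who already guide the online choices by an auxiliary matching. Raghvendra (2016) selects paths minimizing $t\,w(P\setminus M_*)-w(P\cap M_*)$ for a parameter $t$, and proves a ratio of $2H_n-1+o(1)$ under random arrivals. The rule in Algorithm 1 corresponds to the limit of large $t$. Partly known inputs were studied for maximum matching by Kumar et al. (2018).

The closest work is that of Bjorck et al. (2021), to whom the model, the algorithm and the $\mathcal{O}(1+\log k)$ theorem are due. We keep the outline that they take from Raghvendra: compare the output with $\phi$, then bound $\phi$ by a harmonic sum. A similar harmonic sum appears for unweighted augmenting paths in Chaudhuri et al. (2009). Our Proposition 1 is a condensed form of the known accounting, and a recent version in terms of inserted and deleted weight is Lemma 4 of Seth, Das, and Raghvendra (2026). Bjorck et al. arrive at the constant $2+2H_k$, but their propositions also give $1+2H_k$ if the final weight of $M_*$ is kept.

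The difference in method is the proof of Proposition 2. At this point Raghvendra (2016) and Bjorck et al. (2021) rely on the structure of $M_*\oplus M_{\mathrm{opt}}$. One needs that each free worker starts a path there, that the path ends at a free job, and that these paths are disjoint. Recent analyses of Raghvendra's algorithm still use this decomposition (Das and Raghvendra 2026). Our proof constructs no comparison paths, and uses only that $M_{\mathrm{opt}}$ meets every node once.

The tools behind this step are classical. Shortest-path distances serve as potentials in Edmonds and Karp (1972), and summing potentials over a perfect matching is the weak duality of the Hungarian method (Kuhn 1955). Raghvendra's algorithm also carries dual weights, and Seth, Das, and Raghvendra (2026, Lemma 11) sum such weights over an optimal matching to bound $w(M_*)$. Those weights are updated at each arrival, must be shown to stay feasible, and vanish on workers still to come. The labels here are read off the current matching and need no update rule. On each unpredicted worker still to come, the label is exactly the amount that worker would add to $\phi$ by arriving next. We are not aware of an earlier proof of the random-order bound along these lines.

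## Conclusion

We have given a short proof of the guarantee of Bjorck et al. for learning augmented metric matching under random arrivals. It rests on two facts: weight must enter the auxiliary matching before it can leave, and the distance labels of the free workers sum to at most the optimum. Together they yield $1+2H_k$, the exact worst-case ratio of Algorithm 1. We have not determined whether local search lowers this constant.

## References

Bjorck, J.; Shi, Q.; Brown-Lima, C.; Dean, J.; Fuller, A.; and Gomes, C. 2021. Learning augmented methods for matching: Improving invasive species management and urban mobility. In *AAAI Conference on Artificial Intelligence*.

Chaudhuri, K.; Daskalakis, C.; Kleinberg, R. D.; and Lin, H. 2009. Online bipartite perfect matching with augmentations. In *IEEE INFOCOM*.

Das, S.; and Raghvendra, S. 2026. Optimal deterministic online matching and transportation in doubling spaces. *arXiv preprint arXiv:2612.32911*.

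Edmonds, J.; and Karp, R. M. 1972. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM* 19(2): 248–264.

Kalyanasundaram, B.; and Pruhs, K. 1993. Online weighted matching. *Journal of Algorithms* 14(3): 478–488.

Khuller, S.; Mitchell, S. G.; and Vazirani, V. V. 1994. On-line algorithms for weighted bipartite matching and stable marriages. *Theoretical Computer Science* 127(2): 255–267.

Kuhn, H. W. 1955. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly* 2(1–2): 83–97.

Kumar, R.; Purohit, M.; Schild, A.; Svitkina, Z.; and Vee, E. 2018. Semi-online bipartite matching. *arXiv preprint arXiv:1812.00134*.

Lykouris, T.; and Vassilvitskii, S. 2018. Competitive caching with machine learned advice. *arXiv preprint arXiv:1802.05399*.

Raghvendra, S. 2016. A robust and optimal online algorithm for minimum metric bipartite matching. In *APPROX/RANDOM*, LIPIcs 60, 18:1–18:16.

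Seth, R.; Das, S.; and Raghvendra, S. 2026. A robustified greedy algorithm for online transportation with improved competitive guarantees. *arXiv preprint arXiv:2609.39052*.
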